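# Newton-Schwarz Methods for Quasilinear Elliptic Problems without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inexact Newton methods with two-level overlapping Schwarz preconditioners for elliptic problems that are nonlinear in the gradient. Ellipticity and nondegeneracy are assumed only at the solution, which is of class $C^{1,\beta}$. We use linear elements on quasi-uniform meshes of a convex polygon or polyhedron, generous overlap, and a sufficiently fine coarse mesh. We show that the energy-norm rate of a Schwarz iteration also holds, asymptotically, on the worst subdomain, and that one restricted sweep turns this into a pointwise bound for the gradient. Consequently, a Newton-Schwarz method with a bounded number of inner Richardson steps converges in a discrete $C^{1,\alpha}$ ball, with radius and rate independent of the mesh size and the number of subdomains. A multilevel version reaches the accuracy $O(h^\beta)$ in $W^{1,\infty}$ with linear work. The results cover scalar equations in two and three dimensions and plane systems with symmetric principal part. Such systems in three dimensions are covered if their linearization satisfies a Schauder estimate.

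*Mathematics Subject Classification.* 65N55, 65N30, 65H10.

*Key words and phrases.* Quasilinear elliptic systems, overlapping Schwarz methods, inexact Newton methods, maximum norm, Schauder estimates.

## 1. Introduction

A Newton-Krylov-Schwarz (NKS) method solves each Newton equation inexactly, by a few steps of an iteration preconditioned with overlapping subdomains. Cai and Dryja [4] obtained a local convergence rate that depends neither on the mesh nor on the number of subdomains. They assumed that the problem is strongly monotone and that its Jacobian is Lipschitz continuous in the energy norm, uniformly in the mesh. The second hypothesis is natural for semilinear equations, but not when the flux is nonlinear in the gradient. The example at the end of this section shows that the conclusion can then fail. Moreover, minimal surfaces, potential flow and finite elasticity are not strongly monotone.

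For such problems the gradients of the iterates must be controlled pointwise, whereas Schwarz theory controls their energy. An inverse inequality bridges this gap at the price of $O(\log(1/h))$ inner iterations. That number grows with the number of subdomains even when the size of the local problems is fixed. In this paper we remove the loss, under the assumptions (A1)–(A3) below. Theorem 1 transfers energy estimates for Schwarz iterations to maximum and Hölder norms. Theorem 2 gives mesh-independent local convergence of NKS with boundedly many inner Richardson steps. Theorem 3 gives a solver of linear complexity.

Nonlinear subspace iterations were analyzed locally by Dryja and Hackbusch [11], and for convex energies by Tai and Xu [22]. The analysis of multilevel Newton methods goes back to Bank and Rose [1]. The closest result for inexact Newton methods is that of Brown, Vassilevski and Woodward [3], who treat semilinear equations in $H^1\cap L^\infty$. The recent theory in [2] again assumes a locally Lipschitz Jacobian in the energy norm and is applied to semilinear equations. Pointwise estimates for quasilinear systems, without an inner iteration, are due to Dobrowolski and Rannacher [9]. Reusken [19] obtained maximum norm bounds for multigrid in two dimensions, with logarithmic factors. We know of no earlier pointwise gradient bound for Schwarz iterations that is uniform in both mesh parameters.

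Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a convex polygon or polyhedron, scaled to have diameter at most one. Functions take values in $\mathbb R^\nu$, and those in $H_0^1(\Omega)$ are extended by zero. We write $Dv=(v,\nabla v)$ and $\|v\|_a=\|\nabla v\|_{L^2}$, and $(\cdot,\cdot)$ is the $L^2$ inner product.

The substructures $\Omega_1,\dots,\Omega_N$ form a coarse triangulation, which is refined to a fine one. Both are shape regular and quasi-uniform, with maximal diameters $H$ and $h$. The corresponding spaces of continuous piecewise linear functions are $V_0\subset V_h\subset H^1_0(\Omega)$. The subdomain $\Omega_i'$ is a union of fine elements, has diameter at most $CH$, and contains every point of $\Omega$ within distance $\delta H$ of $\Omega_i$. Here $0<\delta\le1$ is fixed. We put $V_i=V_h\cap H_0^1(\Omega_i')$. Constants never depend on $h$, $H$ or $N$.

Given $f\in L^2(\Omega)$, the discrete problem is to find $u_h^*\in V_h$ such that
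$$b(u_h^*,v):=(a(\cdot,Du_h^*),Dv)=(f,v)\qquad\forall v\in V_h.\tag{1}$$
A smooth extension of nonzero boundary data can be absorbed into $a(x,p)$.

For an exponent $0<\alpha<1$, a length $0\le t\le1$ and a field $g$ on $\Omega$, let
$$[g]_{t,U}=\operatorname*{ess\,sup}_{x,y\in U\cap\Omega}\frac{|g(x)-g(y)|}{(|x-y|+t)^\alpha},\qquad |g|_t=\|g\|_\infty+[g]_{t,\Omega},$$
$$m(g;x,r)=r^{-d/2}\|g\|_{L^2(\Omega\cap B(x,r))}.$$
Thus $|\cdot|_0$ is the $C^\alpha$ norm, $|gg'|_t\le|g|_t|g'|_t$, and $|g|_t\le3t^{-\alpha}\|g\|_\infty$ for $t>0$. On $V_h$ we use the norms
$$\|v\|_X=|Dv|_h,\qquad \|v\|_Y=\max_{1\le i\le N}|\Omega_i|^{-1/2}\|\nabla v\|_{L^2(\Omega_i)}.$$

Our assumptions concern a single solution.

**(A1)** The function $u^*\in C^{1,\beta}(\overline\Omega)\cap H^1_0(\Omega)$, $0<\beta\le1$, satisfies $b(u^*,v)=(f,v)$ for all $v\in H_0^1(\Omega)$, and $a$ is $C^3$ near the graph of $Du^*$.

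**(A2)** Let $A_*=a_p(\cdot,Du^*)$. Its principal block satisfies the strict Legendre–Hadamard condition on $\overline\Omega$, and is symmetric if $\nu>1$. The only $v\in H_0^1$ with $(A_*Dv,D\phi)=0$ for all $\phi\in H_0^1$ is $v=0$.

**(A3)** We have $\alpha<\beta$, and the following holds for $A=A_*$ and $A=A_*^T$. If $v\in H^1_0$ and $(ADv,D\phi)=(g,D\phi)$ for all $\phi\in H_0^1$, then $|Dv|_0\le C|g|_0$.

By Gårding's inequality and the Fredholm alternative, (A2) makes both linear problems well posed in $H_0^1$. The third assumption is a restriction only for systems in three dimensions.

**Lemma 1.** *If $\nu=1$ or $d=2$, then (A1) and (A2) imply (A3) for all sufficiently small $\alpha>0$.*

*Proof.* Let $\Sigma$ be the set of vertices if $d=2$, and the union of the closed edges if $d=3$. Freeze the principal block at $z\in\Sigma$. We claim that there is $\gamma>0$ such that, for small $r$, every $H^1$ solution $w$ of the frozen homogeneous equation in $\Omega\cap B(z,r)$ that vanishes on $\partial\Omega$ satisfies
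$$m(\nabla w;z,\lambda r)\le C\lambda^\gamma m(\nabla w;z,r),\qquad0<\lambda<1.\tag{2}$$

For $d=2$ we use the following result [17, §8.6]. For a second order system with constant real symmetric coefficient matrices and positive definite symbol, the Dirichlet pencil in an angle smaller than $\pi$ has no eigenvalue with real part in $[-1,1]$. There are finitely many vertices, so Kondrat'ev's expansion [16] gives (2).

For $\nu=1$, the constant skew part drops out of the equation. After an affine change of variables, $z=0$ and $w$ is harmonic in the part of the domain inside $B(0,2)$. In polar or cylindrical coordinates $(\varrho,\vartheta,x_3)$, the domain lies in a wedge $|\vartheta|\le\omega/2$, with $\omega<\pi$ independent of $z$. Choose $0<\gamma<1$ with $(1+\gamma)\omega<\pi$. For large $C$, the function
$$C\varrho^{1+\gamma}\cos((1+\gamma)\vartheta)+x_3^2-\varrho^2/2,$$
without the last two terms if $d=2$, is harmonic and lies between $|x|^2$ and $C'|x|^{1+\gamma}$ in the wedge for $|x|\le1$. The maximum principle gives $|w(x)|\le C|x|^{1+\gamma}\sup_{B(0,1)}|w|$. The zero extension of $|w|$ is subharmonic, so the Friedrichs and Caccioppoli inequalities yield (2).

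Now let $\alpha<\min(\beta,\gamma)$, and let $v$ be as in (A3) with $|g|_0=1$. Let $w$ solve the frozen equation in $\Omega\cap B(z,r)$ with the boundary values of $v$. By the Friedrichs inequality,
$$m(\nabla(v-w);z,r)\le Cr^\alpha\big(1+m(\nabla v;z,r)\big).$$
Fixing a small $\lambda$ in (2), we obtain for small $r$
$$m(\nabla v;z,\lambda r)\le\tfrac12\lambda^\alpha m(\nabla v;z,r)+Cr^\alpha.$$
Iteration gives $m(\nabla v;z,r)+r^{-1}m(v;z,r)\le Cr^\alpha$.

If $x$ is at distance $r$ from $\Sigma$, then $B(x,2cr)$ meets at most one face. The classical interior and flat boundary Schauder estimates [13, Ch. 5] therefore give
$$\|Dv\|_{L^\infty(B(x,cr))}+r^\alpha[Dv]_{0,B(x,cr)}\le Cr^\alpha .$$
These bounds imply $|Dv|_0\le C$. ∎

**Example.** Let $\nu=1$ and $f=0$, and take the flux $g(|\nabla u|)\nabla u/|\nabla u|$ with no lower order term. Here $g$ is smooth, $0<c\le g'\le C$, $g(t)=t$ on $[0,\frac12]$, and $g(t)=\sqrt t$ on $[1,\Lambda]$. The problem is strongly monotone and Lipschitz continuous, and $u^*=u_h^*=0$.

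For $\Lambda$ depending only on the shape regularity, some multiple $w$ of a nodal basis function satisfies $1\le|\nabla w|\le\Lambda$ on its support. Since $tg'(t)=g(t)/2$ on $[1,\Lambda]$, the Newton correction at $\pm w$ is $\mp2w$. Thus the exact Newton method cycles, although $\|w\|_a\le Ch^{d/2}$. Also, an exact step from an initial guess with slope at most $\frac12$ lands at zero, so an inner error of energy norm $O(h^{d/2})$ can put the iteration on this cycle. Neither the initial error nor the inner error can be measured in the energy norm alone.

## 2. Discrete Schauder Estimates

In this section, we derive from (A3) the finite element estimates that we need. They are variants of the estimates of Rannacher and Scott [18], Schatz [20], Dolzmann [10], and Diening, Rolfes and Salgado [8]. We give proofs because we need them for systems with Hölder coefficients on polyhedra. From now on (A1)–(A3) are assumed.

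For $t>0$, let $W_t\subset H_0^1$ be the piecewise linear space on a quasi-uniform mesh of size $t$, and let $I_t$ be the nodal interpolant. For $t=0$, let $W_0=C^{1,\alpha}(\overline\Omega)\cap H^1_0$ and let $I_0$ be the identity. Put $b_A(v,\phi)=(ADv,D\phi)$, and let $\Pi_t$ be the Galerkin projection onto $W_t$ for $b_A$.

For $A=A_*$, the compactness argument of Schatz and Wang [21] shows that the Galerkin problems are uniformly stable for $t\le H_0$, and that
$$\|v-\Pi_tv\|_{L^2}\le o(1)\|v\|_a\qquad(t\to0).\tag{3}$$
We call $A$ *admissible* if $|A-A_*|_0\le\varepsilon_0$. For small $\varepsilon_0$, Gårding's inequality holds uniformly for admissible $A$. By Neumann series, so do well-posedness, Galerkin stability and the estimates in (A3). Throughout, $A$ is admissible, all mesh sizes are at most $H_0$, and $\varepsilon_0$ and $H_0$ are sufficiently small.

A *cut-off for $B(x,r)$*, with $r\ge t$, is a smooth function $\chi$ that equals one on $B(x,2r)$, is supported in $B(x,3r)$, and satisfies $|\nabla^j\chi|\le Cr^{-j}$ for $j\le2$. For piecewise linear $\phi$, the function $I_t(\chi\phi)$ equals $\phi$ on $B(x,r)$ and is supported in $B(x,4r)$. Expanding $\phi$ on each element about the point of evaluation gives
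$$DI_t(\chi\phi)=\chi D\phi+Z_0\phi+Z_1\nabla\phi,\qquad Z_0=DI_t\chi-(\chi,0),\tag{4}$$
where
$$|Z_0|\le C/r,\qquad [Z_0]_{t,\Omega}\le Cr^{-1-\alpha},\qquad |Z_1|\le Ct/r.$$
Formula (4) uses only the bounds on the derivatives of $\chi$. For $t=0$ it is the product rule.

**Lemma 2.** *Let $t\ge0$, and suppose that*
$$|Dw|_t\le C|g|_t\quad\text{whenever } w\in W_t \text{ and } b_A(w,\phi)=(g,D\phi)\ \ \forall\phi\in W_t.\tag{5}$$
*Let $r\le1$, and let $v\in W_t$ satisfy $b_A(v,\phi)=0$ for all $\phi\in W_t$ supported in $B(x,2r)$. Then*
$$\|Dv\|_{L^\infty(B(x,r))}+r^\alpha[Dv]_{t,B(x,r)}\le C\,m(Dv;x,2r).$$
*In particular, this holds for $t=0$, for both $A$ and $A^T$.*

*Proof.* Let $y\in\Omega$, $B(y,4s)\subset B(x,2r)$ and $\Lambda=\|Dv\|_{L^\infty(B(y,4s))}$. We first show that
$$[Dv]_{t,B(y,s)}\le Cs^{-\alpha}\Lambda.\tag{6}$$
This is trivial for $s\le t$. Otherwise let $\chi$ be a cut-off for $B(y,s)$. Put $q=v(y)$ if $B(y,4s)\subset\Omega$, and $q=0$ if not. Then $|v-q|\le8s\Lambda$ on $B(y,4s)$, and $w=I_t(\chi(v-q))$ belongs to $W_t$. Subtracting $b_A(v,I_t(\chi\phi))=0$ and using (4), we find for all $\phi\in W_t$
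$$b_A(w,\phi)=\big(A(Z_0(v-q)+Z_1\nabla v-\chi Dq),D\phi\big)-(ADv,Z_1\nabla\phi)-(ADv,Z_0\phi).$$

The first two terms have the form $(g,D\phi)$ with $|g|_t\le Cs^{-\alpha}\Lambda$. For the parts containing $Z_1$, this follows from $t^{1-\alpha}/s\le s^{-\alpha}$. The last term is $(F,\phi)$, where $|F|\le C\Lambda/s$ and $F$ is supported in $B(y,4s)$. It equals $(\nabla U,\nabla\phi)$ for the Newtonian potential $U$ of $F$, and $|\nabla U|_0\le Cs^{-\alpha}\Lambda$. Now (5) gives (6).

Let $\varrho(y)=2r-|y-x|$, and let $M<\infty$ be the essential supremum of $\varrho^{d/2}|Dv|$ over $B(x,2r)$. Take $s=\varrho(y)/8$, so that $\Lambda\le C\varrho(y)^{-d/2}M$. For $0<\epsilon<1$,
$$|Dv(y)|\le C\,m(Dv;y,\epsilon s)+C\epsilon^\alpha\Lambda .$$
This follows from (6) if $\epsilon s\ge t$, and from an inverse inequality otherwise. Hence $M\le C_\epsilon\|Dv\|_{L^2(B(x,2r))}+C\epsilon^\alpha M$. A small $\epsilon$ gives the maximum norm bound on $B(x,3r/2)$. Then (6) with $s=r/8$ gives the Hölder bound. ∎

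The next lemma shows that the influence of distant values of $\nabla v$ on the Galerkin error is summable over dyadic scales. Define
$$\mathcal M_tg(x)=\sum_{j\ge0}2^{-j\alpha}m(g;x,2^jt).$$

**Lemma 3.** *For $t>0$, $v\in H^1_0$ and $x\in\overline\Omega$,*
$$m(D(v-\Pi_tv);x,t)\le C\,\mathcal M_t(\nabla v)(x).$$

*Proof. Step 1.* Put $e=v-\Pi_tv$, and let $\varphi_\varrho$ be a standard mollifier supported in $B(0,\varrho)$. We show that, for $t\le\varrho\le1$ and $y\in\mathbb R^d$,
$$|(De*\varphi_\varrho)(y)|\le Ct^\alpha\int_\Omega(\varrho+|y-y'|)^{-d-\alpha}|De(y')|\,dy'.\tag{7}$$
We may assume that $B(y,\varrho)$ meets $\Omega$. Let $\Phi$ be $\varphi_\varrho(y-\cdot)$ times a unit vector, and let $\psi\in W_0$ solve $b_A(\phi,\psi)=(\Phi,D\phi)$ for all $\phi\in H_0^1$. Then $|D\psi|_0\le C\varrho^{-d-\alpha}$.

Let $y'\in\Omega$ with $R=|y-y'|>4\varrho$. For smooth $g$ supported in $B(y',R/2)$, let $w\in W_0$ solve $b_A(w,\phi)=(g,D\phi)$. Lemma 2 on $B(y,R/2)$ gives
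$$|(g,D\psi)|=|(\Phi,Dw)|\le CR^{-d/2}\|g\|_{L^2}.$$
Thus $m(D\psi;y',R/2)\le CR^{-d}$, and Lemma 2 for $A^T$ gives $[D\psi]_{0,B(y',R/4)}\le CR^{-d-\alpha}$. Together with the global bound, this shows that
$$|D(\psi-I_t\psi)(y')|\le Ct^\alpha(\varrho+|y-y'|)^{-d-\alpha}\qquad\text{on }\Omega.$$
Since $(\Phi,De)=b_A(e,\psi-I_t\psi)$, (7) follows.

*Step 2.* Let $\zeta$ be the difference between $v$ and its Scott–Zhang interpolant, and let $z=\Pi_t\zeta$. Then $e=\zeta-z$ and $\mathcal M_t(D\zeta)\le C\mathcal M_t(\nabla v)$.

Let $0<\epsilon<1$ and $t/\epsilon\le r\le1$, and let $\chi$ be a cut-off for $B(x,r)$. Put $\bar z=z*\varphi_{\epsilon r}$. Let $q=\bar z(x)$ if $B(x,4r)\subset\Omega$, and $q=0$ if not. Define
$$\mu=m(Dz;x,8r),\qquad \omega=r^{-1}m(z-q;x,4r)+|q|,\qquad\Gamma=\sup_{B(x,5r)}|D\bar z|.$$
The function $\bar z-q$ has a zero in $B(x,5r)$; in the second case this follows from the convexity of $\Omega$. Also $m(z-\bar z;x,4r)\le C\epsilon r\mu$. Hence $\omega\le C(\epsilon\mu+\Gamma)$.

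Let $w=I_t(\chi(z-q))\in W_t$. By (4), $Dw=\chi Dz+G$ with $m(G;x,4r)\le C(\omega+\epsilon\mu)$. Moreover, $m(w;x,4r)\le Cr\omega$. Galerkin orthogonality gives
$$b_A(w,w)=(AG,Dw)+b_A(\zeta,I_t(\chi w))-(ADz,Z_0w+Z_1\nabla w).$$
By the Gårding and Friedrichs inequalities, $\Lambda=m(Dw;x,4r)$ satisfies
$$\Lambda^2\le C\big(\omega+\epsilon\mu+m(D\zeta;x,4r)\big)\Lambda+C(\mu+\omega)\omega .$$
Since $m(Dz;x,r)\le C(\Lambda+|q|)$, we obtain
$$m(Dz;x,r)\le C\epsilon^{1/2}m(Dz;x,8r)+C_\epsilon\big(\Gamma+m(D\zeta;x,8r)\big).\tag{8}$$

*Step 3.* Let $2^{j_0}\ge1/\epsilon$ and $T=\sum_{j\ge j_0}2^{-j\alpha}m(Dz;x,2^jt)<\infty$. For $r=2^jt\le1$ with $j\ge j_0$, (7) gives
$$\Gamma\le C_\epsilon\big(m(D\zeta;x,8r)+\mathcal M_t(D\zeta)(x)+T\big).$$
For $r>1$, (8) holds without $\Gamma$ by Galerkin stability. Multiplying (8) by $2^{-j\alpha}$ and summing over $j\ge j_0$, we find
$$T\le\big(C\epsilon^{1/2}+C_\epsilon2^{-j_0\alpha}\big)T+C_\epsilon\mathcal M_t(D\zeta)(x).$$
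Fix $\epsilon$, and then $j_0$, so that the coefficient of $T$ is at most $\frac12$. The lemma follows from $m(Dz;x,t)\le2^{j_0(\alpha+d/2)}T$. ∎

**Lemma 4.** *Let $t>0$.*

*(i) For each bounded $g$ there is $\tilde g$ with $|\tilde g|_0\le C|g|_t$ such that $g-\tilde g$ is orthogonal to quadratic polynomials on each element.*

*(ii) For Lipschitz $v\in H^1_0$,*
$$\|D(v-\Pi_tv)\|_\infty\le C\|D(v-I_tv)\|_\infty\le Ct^\alpha|Dv|_t .$$

*(iii) Estimate (5) holds.*

*Proof.* (i) Let $g_1$ be continuous and piecewise linear, with each nodal value equal to the mean of $g$ over an adjacent element. On each element, let $g_2$ be the element bubble times the quadratic polynomial for which $g_2$ has the moments of $g-g_1$ up to degree two. Then $\tilde g=g_1+g_2$ is continuous, and
$$\|g-\tilde g\|_\infty+t\|\nabla\tilde g\|_\infty\le Ct^\alpha|g|_t .$$
This implies $|\tilde g|_0\le C|g|_t$.

(ii) Apply Lemma 3 to $v-I_tv$ and an inverse inequality to $\Pi_t(v-I_tv)$. The second bound is the elementwise interpolation estimate.

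(iii) The function $w$ in (5) equals $\Pi_t\tilde w$, where $\tilde w\in W_0$ solves the continuous problem with data $\tilde g$. By (ii),
$$|Dw|_t\le|D\tilde w|_0+3t^{-\alpha}\|D(\tilde w-\Pi_t\tilde w)\|_\infty\le C|g|_t .\qquad∎$$

## 3. Schwarz Iterations in Maximum and Hölder Norms

In this section, we show that the energy convergence of a Schwarz iteration forces convergence on every subdomain, with no factor depending on $N$. The argument follows the proofs of Wiener's lemma for matrices with off-diagonal decay; see Jaffard [15] and Gröchenig and Klotz [14].

For $i=0,\dots,N$, define $P_i:V_h\to V_i$ by
$$b_A(P_iv,\phi)=b_A(v,\phi)\qquad\forall\phi\in V_i,$$
and let $P=P_0+\dots+P_N$. For $i\ge1$, the form is coercive on $V_i$ because $H$ is small.

Let $\{\chi_i\}_{i=1}^N$ be a smooth partition of unity on $\overline\Omega$ such that $|\nabla^j\chi_i|\le CH^{-j}$ for $j\le2$, and $\chi_i=0$ at distance $\delta H/4$ or more from $\Omega_i$. One restricted additive Schwarz sweep [5] with these weights has the error operator
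$$Sv=v-\sum_{i=1}^NI_h(\chi_iP_iv).$$

The energy estimate that we need is essentially that of Cai and Widlund [6].

**Lemma 5.** *There is $0<\tau_0\le1$ such that, for each fixed $0<\tau\le\tau_0$, we have $\|(I-\tau P)^l\|_a\le C\rho^l$ with a constant $\rho<1$.*

*Proof.* Let $b_s$ be the symmetrized principal part of $b_{A_*}$, plus a multiple of $(\cdot,\cdot)$ that makes it coercive. Let $P_i^s$ be the $b_s$-orthogonal projections onto $V_i$. Their sum $P^s$ has its spectrum in a fixed interval $[c,C]$ with $c>0$ [12].

The form $k=b_{A_*}-b_s$ consists of lower order terms and, if $\nu=1$, a skew principal part. Approximate its coefficients uniformly by smooth ones and integrate by parts. The second derivatives cancel in the skew part. Thus, for every $\epsilon>0$,
$$|k(w,\phi)|+|k(\phi,w)|\le\|Dw\|_{L^2(\operatorname{supp}\phi)}\big(\epsilon\|\phi\|_a+C_\epsilon\|\phi\|_{L^2}\big).$$

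For $A=A_*$, the function $\phi_i=(P_i-P_i^s)v$ satisfies $b_s(\phi_i,\phi_i)=k(v-P_iv,\phi_i)$. We use (3) for $i=0$, and $\|\phi_i\|_{L^2}\le CH\|\phi_i\|_a$ with finite overlap for $i\ge1$. This gives $\|P-P^s\|_a\to0$ as $H\to0$. Passing to an admissible $A$ changes $P$ by $O(\varepsilon_0)$. Hence $P$ is uniformly bounded and coercive in the inner product $b_s$, and $I-\tau P$ is a contraction in the associated norm for small $\tau$. ∎

In the rest of this section we replace $\|v\|_Y$ by the uniformly equivalent norm $\sup_{x\in\overline\Omega}m(\nabla v;x,H)$. For a linear operator $E$ on $V_h$, put $\|E\|_\circ=\max(\|E\|_a,\|E\|_Y)$. Let $\|E\|_\star$ be the least $K\ge\|E\|_\circ$ such that
$$m(\nabla Ev;x,H)\le K(H/R)^\alpha\|v\|_Y$$
whenever $x\in\overline\Omega$, $R\ge H$, and $\nabla v=0$ on $B(x,R)$.

**Lemma 6.** *For every $\mathcal I\subset\{0,\dots,N\}$, we have $\|\sum_{i\in\mathcal I}P_i\|_\star\le C$. Moreover,*
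$$\|(I-P_0)v\|_Y+\|(I-P)v\|_Y\le CH^\alpha\|v\|_X.\tag{9}$$

*Proof.* Energy boundedness follows from stability and finite overlap. Fix $x\in\overline\Omega$. Only boundedly many $\Omega_i'$ meet $B(x,H)$, and they lie in $B(x,CH)$. Since $\int\nabla P_iv=0$, local coercivity gives for these $i$, and for every constant $\xi$,
$$H^{-d/2}\|P_iv\|_a\le C\big(m(ADv-\xi;x,CH)+H|\xi|\big).\tag{10}$$
Taking for $\xi$ a local mean of $ADv$, and using Lemma 4(ii) with $t=H$ for $P_0$, we obtain (9).

Let $\bar v$ be the mean of $v$ over $B(x,CH)$. Comparing means over dyadic balls, up to one that contains $\Omega$, gives
$$|\bar v|\le C\sum_{j\ge0,\ 2^jH\le C}2^jH\,m(\nabla v;x,2^jH).\tag{11}$$
In particular, $H^\alpha|\bar v|\le C\mathcal M_H(\nabla v)(x)$. With $\xi=A(x)D\bar v$, the right side of (10) is therefore at most $C\mathcal M_H(\nabla v)(x)$. Together with Lemma 3 for $P_0$, this yields
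$$m\Big(\nabla\sum_{i\in\mathcal I}P_iv;x,H\Big)\le C\,\mathcal M_H(\nabla v)(x).$$
Each mean in $\mathcal M_H(\nabla v)(x)$ is at most $C\|v\|_Y$. If $\nabla v=0$ on $B(x,R)$, the means with $2^jH\le R$ vanish. This proves the first claim. ∎

**Lemma 7.** *Let $\theta=\alpha/(\alpha+d/2)$. All linear operators $E,F$ on $V_h$ satisfy*
$$\|EF\|_\star\le C\big(\|E\|_\star\|F\|_\circ+\|E\|_\circ\|F\|_\star\big),\qquad \|E\|_\circ\le C\|E\|_a^\theta\,\|E\|_\star^{1-\theta}.$$

*Proof.* Given $v\in V_h$, $x\in\overline\Omega$ and $R\ge H$, we first construct $v'\in V_h$, supported in $B(x,4R)$, such that
$$\nabla v'=\nabla v\ \text{ on }B(x,R),\qquad\|v'\|_Y\le C\Lambda,\qquad\Lambda=\sup_{y\in\overline\Omega\cap B(x,8R)}m(\nabla v;y,H).\tag{12}$$
Let $\bar v=v*\varphi_H$. For $y\in B(x,5R)$ we have $|\nabla\bar v(y)|\le C\Lambda$ and $m(v-\bar v;y,H)\le CH\Lambda$. Put $q=\bar v(x)$ if $B(x,4R)\subset\Omega$, and $q=0$ if not. As before, $\bar v-q$ has a zero in $B(x,5R)$, so $|\bar v-q|\le CR\Lambda$ there. By (4), $v'=I_h(\chi(v-q))$ satisfies (12), where $\chi$ is a cut-off for $B(x,R)$.

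For the first inequality, it suffices to check the decay condition for radii $9R$ with $R\ge H$. Let $\nabla v=0$ on $B(x,9R)$, and apply (12) to $w=Fv$. Then
$$\|w'\|_Y\le C\|F\|_\star(H/R)^\alpha\|v\|_Y,\qquad\|w-w'\|_Y\le C\|F\|_Y\|v\|_Y,$$
and $\nabla(w-w')=0$ on $B(x,R)$. Estimating $Ew'$ by $\|E\|_Y$ and $E(w-w')$ by $\|E\|_\star$ gives the claim.

For the second inequality, apply (12) to $v$ itself. Since $\|v'\|_a\le CR^{d/2}\|v\|_Y$,
$$m(\nabla Ev;x,H)\le C\big((R/H)^{d/2}\|E\|_a+(H/R)^\alpha\|E\|_\star\big)\|v\|_Y .$$
For $E\ne0$, choose $(R/H)^{\alpha+d/2}=\|E\|_\star/\|E\|_a\ge1$. ∎

The local corrections may have large gradients near the boundaries of the subdomains. The restricted sweep removes these singularities.

**Lemma 8.** *For $v\in V_h$,*
$$\|DSv\|_\infty+H^\alpha\|Sv\|_X\le C\|v\|_Y .$$

*Proof.* Let $\|v\|_Y=1$ and $w_i=v-P_iv$ for $i\ge1$. By (10), (11) and the Poincaré and Friedrichs inequalities,
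$$m(Dw_i;x,H)\le C,\qquad m(P_iv;x,H)\le CH\qquad(x\in\overline\Omega).$$
Fix $x\in\Omega$ and put $r=\delta H/4$. Call $i$ active if $\chi_i$ is not identically zero on the elements meeting $B(x,r/2)$. There are boundedly many active indices, and each satisfies
$$\|Dw_i\|_{L^\infty(B(x,r))}+H^\alpha[Dw_i]_{h,B(x,r)}\le C .$$
If $h\ge r/2$, this is an inverse inequality. If $h<r/2$, then $\Omega\cap B(x,2r)\subset\Omega_i'$, and it follows from Lemmas 2 and 4(iii).

We have $Sv=\sum_iI_h(\chi_iw_i)$, and the coefficients in (4) satisfy $\sum_iZ_0^i=0$. Fix an active index $j$. On $\Omega\cap B(x,r/2)$,
$$DSv=\sum_{i\ \mathrm{active}}\big(\chi_iDw_i+Z_0^i(w_i-w_j)+Z_1^i\nabla w_i\big).$$
The function $w_i-w_j=P_jv-P_iv$ has bounded gradient and root mean square at most $CH$ there, so it is bounded by $CH$. Hence $|DSv|\le C$ on this set and $[DSv]_{h,B(x,r/2)}\le CH^{-\alpha}$. Pairs of points at distance at least $r/2$ are covered by the maximum norm bound. ∎

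We can now prove the main result on linear iterations.

**Theorem 1.** *Assume (A1)–(A3), let $A$ be admissible and let $H\le H_0$. Suppose that $\|E\|_\star\le K$ and $\|E^l\|_a\le K\rho^l$ for all $l\ge1$, where $0<\rho<1$. Put $\sigma=\log_2(2-\theta)<1$. Then there is $C$, depending on $K$ and $\rho$ but not on $h$, $H$ or $N$, such that with $\epsilon_l=\rho^l\exp(Cl^\sigma)$, for all $l\ge1$ and $v\in V_h$,*
$$\|E^lv\|_Y\le\epsilon_l\|v\|_Y,\qquad\|\nabla SE^lv\|_\infty\le\epsilon_l\|\nabla v\|_\infty,\qquad\|SE^l(I-P_0)v\|_X\le\epsilon_l\|v\|_X .$$
*The hypotheses hold for $E=I-\tau P$ with fixed $0<\tau\le\tau_0$.*

*Proof.* Let $F=E/\rho$ and $\beta_j=\|F^{2^j}\|_\star$. Since $\|F^l\|_a\le K$, the two inequalities of Lemma 7 give
$$\beta_{j+1}\le C\beta_j^{2-\theta}.$$
Hence $\beta_j\le\exp(C(2-\theta)^j)$. Using the binary expansion of $l$, we obtain
$$\|F^l\|_Y\le\exp\Big(C\sum_{j\le\log_2l}(2-\theta)^j\Big)\le\exp(Cl^\sigma).$$
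This is the first estimate. The other two follow from Lemma 8 and (9), after increasing $C$. The last statement follows from Lemmas 5 and 6. ∎

By Lemmas 6 and 7, $\|E\|_\star$ is bounded for every fixed polynomial in sums of the $P_i$. The theorem therefore also transfers any energy estimate for a hybrid method, or for a multiplicative method with boundedly many colors.

From now on $E=I-\tau P$, with $0<\tau\le\tau_0$ fixed. Since $P^{-1}=\tau\sum_{l\ge0}E^l$, there is a constant $\rho_1\in(1-\tau,1)$ such that
$$\|E^l\|_Y\le C\rho_1^l,\qquad\|P\|_Y+\|P^{-1}\|_Y\le C.\tag{13}$$

## 4. A Newton-Krylov-Schwarz Method with a Subdomain Stopping Test

In this section, we apply Theorem 1 to an inexact Newton method [7]. It differs from the algorithm of [4] in three details. The inner iteration starts from the coarse solution, its stopping test takes a maximum over the substructures, and the last local corrections are added with the weights $\chi_i$.

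At an iterate $u_k$, let $s_k\in V_h$ denote the exact Newton correction:
$$(a_p(\cdot,Du_k)Ds_k,D\phi)=(f,\phi)-b(u_k,\phi)\qquad\forall\phi\in V_h.$$
The operators $P_i$ now belong to this Jacobian. For any $s\in V_h$, the function $P_i(s_k-s)$ is computed from the linear residual by one subspace solve, without knowing $s_k$. Thus $P(s_k-s)$ is the usual preconditioned residual.

**Algorithm 1 (NKS with a subdomain stopping test).** Given $u_0\in V_h$ and tolerances $0<\eta_k<1$, repeat for $k=0,1,\dots$

1. Starting from $s=P_0s_k$, run a Schwarz preconditioned iteration until
$$\|P(s_k-s)\|_Y\le\eta_k\|P(s_k-P_0s_k)\|_Y .$$
2. Set $u_{k+1}=u_k+s+\sum_{i=1}^NI_h\big(\chi_iP_i(s_k-s)\big)$.

Step 2 needs no new solves, because the local corrections were computed for the stopping test.

**Lemma 9.** *For small $h$, problem (1) has a solution with $\|D(u^*-u_h^*)\|_\infty\le Ch^\beta$. There is $c_0>0$ with the following property. If $u\in V_h$ and $e=u_h^*-u$ satisfies $\|e\|_X\le c_0$, then the Jacobian at $u$ coincides on $V_h\times V_h$ with $b_A$ for an admissible $A$, and the Newton correction $s$ satisfies*
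$$\|s-e\|_X\le C\|\nabla e\|_\infty\|e\|_X .\tag{14}$$

*Proof.* Let $g,g'$ lie within a small distance $r_0$ of $Du^*$ in the norm $|\cdot|_h$, and put
$$\mathcal R(g,g')=a(\cdot,g')-a(\cdot,g)-a_p(\cdot,g)(g'-g).$$
By (A1), $a_{pp}$ is bounded in $|\cdot|_h$ along the segment from $g$ to $g'$. Taylor's formula gives
$$|a_p(\cdot,g)-a_p(\cdot,g')|_h\le C|g-g'|_h,\qquad|\mathcal R(g,g')|_h\le C\|g-g'\|_\infty|g-g'|_h.\tag{15}$$

On the set of $u\in V_h$ with $|D(u-u^*)|_h\le r_0$, define $\Theta u\in V_h$ by
$$b_{A_*}(\Theta u-u^*,\phi)=-(\mathcal R(Du^*,Du),D\phi)\qquad\forall\phi\in V_h .$$
Its fixed points solve (1). Lemma 4(ii) gives $\|D(u^*-\Pi_hu^*)\|_\infty\le Ch^\beta$. By Lemma 4(iii) and (15),
$$|D(\Theta u-u^*)|_h\le Ch^{\beta-\alpha}+Cr_0^2,\qquad\|\Theta u-\Theta u'\|_X\le Cr_0\|u-u'\|_X .$$
For small $r_0$, and then small $h$, the map $\Theta$ is a contraction of this nonempty set into itself. Its fixed point satisfies
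$$\|D(u_h^*-u^*)\|_\infty\le Ch^\beta+Cr_0\|D(u_h^*-u^*)\|_\infty.$$
This proves the error bound, and hence also $|D(u_h^*-u^*)|_h\le Ch^{\beta-\alpha}$.

Now apply Lemma 4(i) to $g=a_p(\cdot,Du)-A_*$, and put $A=A_*+\tilde g$. By (15), $A$ is admissible when $c_0$ and $h$ are small. Products of entries of $Dv$ and $D\phi$ are elementwise quadratic for $v,\phi\in V_h$, so $b_A$ is the Jacobian on $V_h\times V_h$. Finally,
$$b_A(s-e,\phi)=(\mathcal R(Du,Du_h^*),D\phi)\qquad\forall\phi\in V_h,$$
and (14) follows from Lemma 4(iii) and (15). ∎

**Theorem 2.** *Assume (A1)–(A3). There are positive constants $H_0,c_1,c_2,C$, independent of $h$, $H$ and $N$, such that the following holds for $h\le H\le H_0$. Put $e_k=u_h^*-u_k$, and suppose that $\|e_0\|_X\le c_1$ and $\eta_k\le c_2$ for all $k$.*

*(i) With any inner iteration that meets the stopping test, Algorithm 1 satisfies*
$$\|e_{k+1}\|_X\le C\big(\|e_k\|_X+\eta_k\big)\|e_k\|_X\le\tfrac12\|e_k\|_X.\tag{16}$$
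*In particular, the convergence is quadratic if $\eta_k=O(\|e_k\|_X)$.*

*(ii) The Richardson iteration $s\leftarrow s+\tau P(s_k-s)$ meets the test within $C\log(2/\eta_k)$ steps. So does the parameter-free Krylov method that minimizes the $Y$ norm of the preconditioned residual.*

*(iii) Estimate (16) also holds for the unmodified algorithm of [4], which takes $l_k$ Richardson steps from zero and no final sweep, provided that $l_k\ge C(\log(2/\eta_k)+\log(H/h))$.*

*Proof.* We argue by induction on $k$, with $c_1\le c_0$. By Lemma 9, the results of Section 3 apply to the Jacobian at $u_k$, and $\|s_k\|_X\le C\|e_k\|_X$. The stopping test, (13) and (9) give
$$\|s_k-s\|_Y\le C\eta_k\|(I-P_0)s_k\|_Y\le C\eta_kH^\alpha\|s_k\|_X .$$
By Lemma 8, $\|S(s_k-s)\|_X\le C\eta_k\|s_k\|_X$. Since
$$e_{k+1}=(e_k-s_k)+S(s_k-s),$$
(14) gives the first inequality in (16). The second holds for small $c_1$ and $c_2$, and closes the induction.

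After $l$ Richardson steps, the preconditioned residual is $E^l$ times its initial value. Hence (13) proves (ii) for Richardson's method. Its iterates lie in the affine Krylov spaces, so the minimizing method does at least as well.

In (iii), $e_{k+1}=e_k-s_k+E^{l_k}s_k$. We use the identity
$$E^l=(1-\tau)^lI+\tau\sum_{j<l}(1-\tau)^jE^{l-1-j}(I-P)$$
and the inverse inequality $\|v\|_X\le Ch^{-\alpha}(H/h)^{d/2}\|v\|_Y$. With (9) and (13), these give
$$\|E^ls_k\|_X\le C(H/h)^{\alpha+d/2}\rho_1^l\|s_k\|_X .$$
For $l=l_k$, the right side is at most $\eta_k\|s_k\|_X$. ∎

For small $h$, the condition on $e_0$ holds for $u_0=I_hw$ whenever $w\in H_0^1$ lies in a fixed $C^{1,\alpha}$ neighborhood of $u^*$.

GMRES in the energy inner product is covered by part (i). For its iteration count, however, we obtain only the bound $C\log(2N/\eta_k)$, which follows from Lemma 5 and $c\|v\|_a\le\|v\|_Y\le CN^{1/2}\|v\|_a$.

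## 5. A Multilevel Newton-Schwarz Method of Linear Complexity

In this section, we replace the coarse solver by recursion. Coarsening by a large fixed factor $\kappa$ reduces the size of the problem by $\kappa^d$, while by Theorem 1 it requires only $O(\log\kappa)$ iterations.

Consider a uniformly shape regular and quasi-uniform family of regularly refined meshes. Retain the levels with sizes $h_j\simeq\kappa^{-j}h_0$, where $\kappa$ is a power of two, and let $n_j=\kappa^{jd}n_0$ be the number of elements. On level $j\ge1$, we use the decomposition of Section 1 with $h=h_j$ and $H=h_{j-1}$.

A *cycle* for a linear problem on level $0$ is a direct solve. A cycle on level $j\ge1$ consists of $l$ additive Schwarz Richardson steps from zero, with each coarse Galerkin solve replaced by one cycle on level $j-1$.

**Algorithm 2 (Multilevel Newton-Schwarz).** Given $u^{(0)}\in V_{h_0}$, compute $u^{(j)}\in V_{h_j}$ for $j=1,\dots,J$ by $k_0$ Newton steps starting from $u^{(j-1)}$. Solve each Newton equation approximately by one cycle on level $j$.

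**Theorem 3.** *Assume (A1)–(A3). There are constants $\kappa$, $l$ and $k_0$ with the following property. Let $h_0$ be fixed and sufficiently small, and suppose that $\|\nabla(u^{(0)}-u^*_{h_0})\|_\infty\le h_0^\beta$. Then, for every $J$,*
$$\|\nabla(u^*-u^{(J)})\|_\infty\le Ch_J^\beta .$$
*The algorithm uses $O(n_J)$ arithmetic operations and evaluations of element integrals.*

*Proof.* For an admissible coefficient, the error operators of the cycles satisfy
$$\mathcal E_0=0,\qquad\mathcal E_j=(E+\tau\mathcal E_{j-1}P_0)^l,$$
where $E$ and $P_0$ belong to level $j$. We show by induction that
$$\|\nabla\mathcal E_jv\|_\infty\le\xi\|\nabla v\|_\infty\tag{17}$$
for a suitable constant $\xi\le\frac14$.

By (13), $\|v\|'=\sup_{i\ge0}\rho_1^{-i}\|E^iv\|_Y$ is a norm uniformly equivalent to $\|v\|_Y$, and $\|E\|'\le\rho_1$. Since $\nabla P_0v$ is constant on each substructure, $\|\nabla P_0v\|_\infty\le C\|v\|_Y$. The induction hypothesis therefore gives
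$$\|E+\tau\mathcal E_{j-1}P_0\|'\le\rho_1+C\xi,$$
with $C$ independent of $\kappa$. Fix $\xi$ so that $\rho_2=\rho_1+C\xi<1$. An inverse inequality yields
$$\|\nabla\mathcal E_jv\|_\infty\le C\kappa^{d/2}\rho_2^l\|\nabla v\|_\infty .$$
Thus (17) holds with $l=\lceil C\log\kappa\rceil$. Now fix $\kappa$ so large that $l\le\kappa^d/2$.

The local problems have bounded size, so the work $w_j$ of a cycle satisfies $w_j\le Cn_j+l\,w_{j-1}$. Hence $w_j=O(n_j)$. Assembling the Jacobian and its Galerkin restrictions also costs $O(n_j)$.

Suppose that $\|\nabla(u^{(j-1)}-u^*_{h_{j-1}})\|_\infty\le h_{j-1}^\beta$. By Lemma 9, the initial error $e$ on level $j$ satisfies $\|\nabla e\|_\infty\le C_\kappa h_j^\beta$. For any error obeying this bound, $\|e\|_X\le CC_\kappa h_j^{\beta-\alpha}$. If $h_0$ is small, the Jacobian is therefore admissible, and (14) gives $\|\nabla(s-e)\|_\infty\le\frac15\|\nabla e\|_\infty$.

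The next error is $e-s+\mathcal E_js$. By (17), its gradient is bounded by
$$\Big(\frac15+\frac14\cdot\frac65\Big)\|\nabla e\|_\infty=\frac12\|\nabla e\|_\infty .$$
After $k_0=\lceil\log_2C_\kappa\rceil$ steps, we have $\|\nabla(u^{(j)}-u^*_{h_j})\|_\infty\le h_j^\beta$. Induction and Lemma 9 give the error bound. The total work is $O(\sum_jn_j)=O(n_J)$. ∎
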